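# A Short Proof of the Lower Bound for Strategyproof Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof classification, the labels of a dataset are reported by agents who care only about their own examples. A mechanism must choose an accurate classifier without rewarding false reports. Meir, Procaccia and Rosenschein showed that a deterministic mechanism of this kind cannot guarantee an approximation ratio below $m/4-1$ on $m$ examples, even with two input points and three classifiers. Their proof rests on the Gibbard-Satterthwaite Theorem.

We prove the same bound, for the same parameters, directly from the definitions. The proof quotes no result and never shows that the mechanism is dictatorial. Its core is a single table with four rows. As a by-product, we raise the $\Omega(\sqrt m)$ bounds of Meir et al. for linear separators and boolean conjunctions to the optimal $\Omega(m)$.

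**Keywords:** Mechanism design, Classification, Strategyproofness, Lower bounds

## 1. INTRODUCTION

A classification mechanism receives labeled examples and selects a classifier from a fixed class, aiming to misclassify few of them. When the labels come from self-interested agents, an agent may try to steer the outcome by lying. A mechanism is *strategyproof* (SP) if this never helps. We are concerned with how much accuracy such a mechanism must give up.

**A motivating example.** A clinic has two shifts, $a$ and $b$, and must open at least one. Two doctors report, for each of their patients, whether that patient's usual shift should be open ($+$) or closed ($-$). The first doctor has labels $+,-,-$ on $a$ and $+,+$ on $b$. The second has $+,+$ on $a$ and $+,+,+$ on $b$. Opening both shifts is optimal, and it disappoints two of the first doctor's patients. If she reports $-,-,-$ on $a$, an optimizing clinic closes that shift, and only one of them is disappointed. Exact optimization is therefore not SP.

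**Previous work on SP learning mechanisms.** Meir, Procaccia and Rosenschein [7, Theorem 3.1] proved that in this three-classifier problem no deterministic SP mechanism has ratio $o(m)$. They encode rankings as labelings, turn the mechanism into a voting rule, and verify that the rule is onto and SP. The Gibbard-Satterthwaite Theorem [5, 12] then supplies a dictator, who is given a bad dataset.

For agents who share the same input points, the best deterministic ratio is linear in the number of agents, while randomization achieves a constant [8]. Lower bounds in that setting also draw on dictatorship theorems; see Meir et al. [6] and, for mechanisms with advice, Balkanski and Zhu [2].

**Our results.** We give a self-contained proof of the theorem of [7], with its constant. We consider *duels*, in which a coalition supports one classifier and everyone else supports another. One lemma shows that when a coalition that wins a duel is split in two, one of the parts wins a duel. Repeated splitting leads to a single agent. The same lemma, with one part empty, shows that this agent wins every duel, and one of these duels gives the bound.

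We also observe that the reductions of [7] to linear separators and conjunctions work with much less padding, which makes the resulting bounds linear.

**Other related work.** The arrangement of the input points, the use of rankings, and the final bad dataset are taken from [7]. The other ingredients have classical sources. Comparing two alternatives by moving both to the top of every ranking is due to Gibbard [5]. Lemma 3.2 is a special case of the monotonicity property of Muller and Satterthwaite [9]. Splitting a coalition by means of a Condorcet cycle is Arrow's idea [1], which Sen [13] organized into a *field expansion* lemma and a *group contraction* lemma.

The argument of [7] can be made self-contained by appending a proof of the Gibbard-Satterthwaite Theorem, such as the pivotal-voter proof of Reny [11] or the recent derivation of Farace [4]. One could also pass through Arrow's theorem, for which see Bonifacio [3]. Closest to our argument is the proof of Ninjbat [10], which follows Sen and establishes a preliminary lemma, field expansion, and group contraction separately. We define winning by the outcome on *one* dataset, so contraction needs no prior expansion, and the expansion we need is a special case of contraction.

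**Structure of the paper.** Section 2 gives the definitions. Section 3 contains the entire proof of the main theorem. Section 4 treats linear separators and conjunctions.

## 2. MODEL

We use the model of [7]. A *classifier* is a function from an input space $\mathcal X$ to $\{+,-\}$, and a *concept class* $\mathcal C$ is a set of classifiers. Each agent in $I=\{1,\dots,n\}$ controls a list of public points of $\mathcal X$, possibly with repetitions, and gives each entry a private label. A labeled entry is an *example*. The examples of all agents form the *dataset* $S$, of size $m$.

Let $e_i(c,S)$ be the number of examples of agent $i$ that $c$ misclassifies, and let $e(c,S)=\sum_i e_i(c,S)$. The *risks* of [7] are these counts divided by the corresponding numbers of examples. This normalization affects neither of the following definitions.

A deterministic *mechanism* $\mathcal M$ maps datasets to $\mathcal C$. It is *SP* if
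$$e_i(\mathcal M(S),S)\le e_i(\mathcal M(S'),S)$$
whenever $S'$ differs from $S$ only in the labels of agent $i$. It is an *$\alpha$-approximation* if, for every $S$,
$$e(\mathcal M(S),S)\le \alpha\cdot\min_{c\in\mathcal C}e(c,S).$$

## 3. THE LOWER BOUND FOR THE TOY PROBLEM

The toy problem TP of [7] has input space $\{a,b\}$ and three classifiers: $c_a$ is positive only on $a$, $c_b$ is positive only on $b$, and $c_{ab}$ is positive on both.

**THEOREM 3.1** (Meir, Procaccia and Rosenschein). *Let $n\ge2$ be even, let $k\ge5$ be odd, and put $m=nk$. If a deterministic mechanism for TP is SP and an $\alpha$-approximation on the datasets with $n$ agents and $k$ examples per agent, then*
$$\alpha\ge \frac m4-1 .$$
*In particular, TP has no deterministic SP $o(m)$-approximation mechanism, even if one of $n$ and $k$ is held fixed.*

**PROOF.** Let $\mathcal M$ be such a mechanism. Give half of the agents $k-2$ points on $a$ and two on $b$, and give the other half the reverse. Each location then carries $m/2$ points. From now on only the labels vary.

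Each agent ranks the classifiers by their errors on its examples, fewest first. Let $\mu_a$ be its number of positive labels minus its number of negative labels on $a$, and define $\mu_b$ likewise. Up to a common additive constant, the errors of $c_{ab},c_a,c_b$ are $0,\mu_b,\mu_a$. One of the two margins can be set to $\pm2$ and the other, independently, to $\pm1$ or $\pm3$. Hence every strict ranking occurs. Fix one labeling for each agent and each strict ranking; an agent that *reports* a ranking uses this labeling.

The letters $p,q,r$ will denote the three classifiers in any order, and $pqr$ is the ranking with $p$ first and $r$ last. "First" and "last" are always meant strictly.

**LEMMA 3.2.** *Suppose that $\mathcal M(S)=p$, and that every agent whose labels differ in $S$ and $S'$ ranks $p$ last in $S$ or first in $S'$. Then $\mathcal M(S')=p$.*

**PROOF.** By changing the agents one at a time, we may assume that only one changes. Suppose $\mathcal M(S')\neq p$. If the agent ranks $p$ last in $S$, it gains there by submitting its labels from $S'$. If it ranks $p$ first in $S'$, it gains there by submitting its labels from $S$. □

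Say that a set $J\subseteq I$ *wins the duel $(p,q)$* if $\mathcal M$ returns $p$ when the agents in $J$ report $pqr$ and all others report $qpr$.

When all labels agree with $p$, the mechanism must return $p$, the only classifier without errors. By Lemma 3.2, it returns $p$ whenever all agents rank $p$ first. Thus $I$ wins every duel and $\emptyset$ wins none.

**LEMMA 3.3.** *Let $J$ and $K$ be disjoint, possibly empty, sets of agents. If $J\cup K$ wins $(p,q)$, then $J$ wins $(p,r)$ or $K$ wins $(r,q)$.*

**PROOF.** Consider the four datasets with the following reports.

| | $J$ | $K$ | others |
|---|---|---|---|
| $S$ | $pqr$ | $rpq$ | $qrp$ |
| $S^p$ | $prq$ | $rpq$ | $rpq$ |
| $S^q$ | $pqr$ | $pqr$ | $qpr$ |
| $S^r$ | $qrp$ | $rqp$ | $qrp$ |

Let $c=\mathcal M(S)$. Every agent that changes between $S$ and $S^c$ ranks $c$ last in $S$ or first in $S^c$, so $\mathcal M(S^c)=c$ by Lemma 3.2. The hypothesis says that $\mathcal M(S^q)=p$, so $c\neq q$. If $c=p$, then $J$ wins $(p,r)$. If $c=r$, then $K$ wins $(r,q)$. □

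Starting from $I$ and splitting repeatedly, we reach a singleton $\{i\}$ that wins some duel $(p,q)$. Now apply Lemma 3.3 with $(J,K)=(\{i\},\emptyset)$ and with $(J,K)=(\emptyset,\{i\})$. Since $\emptyset$ wins nothing, either entry of a duel won by $\{i\}$ may be replaced by the third classifier. Hence $\{i\}$ wins all six duels:
$$(p,q)\to(p,r)\to(q,r)\to(q,p)\to(r,p)\to(r,q).$$

By symmetry, assume that $i$ has two points on $b$. Let $T$ be the dataset in which these two examples are negative and all others are positive. In $T$, agent $i$ ranks $c_a$ first.

Suppose that $\mathcal M(T)=c_{ab}$. By Lemma 3.2, the output stays $c_{ab}$ when all other agents switch to reporting $c_{ab}\,c_a\,c_b$. But $\{i\}$ wins $(c_a,c_{ab})$, so agent $i$ can then obtain its first choice $c_a$, contradicting strategyproofness.

Therefore $\mathcal M(T)$ is $c_a$ or $c_b$, which make $m/2-2$ and $m/2+2$ errors on $T$, respectively. Since $c_{ab}$ makes two errors,
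$$\alpha\ \ge\ \frac{m/2-2}{2}\ =\ \frac m4-1. \qquad\square$$

## 4. SPECIFIC CONCEPT CLASSES

In $\mathrm{LINEAR}_d$, the input space is $\mathbb R^d$ and a classifier is positive exactly on a set $\{x: w\cdot x+t\ge0\}$. In $\mathrm{CONJ}_d$, the input space is $\{0,1\}^d$ and a classifier is positive exactly on the points that satisfy a conjunction of literals.

Meir et al. [7, Theorems 5.2 and 5.3] derive $\Omega(\sqrt m)$ bounds for both problems from TP. For conjunctions they also note a bound linear in the number of examples per agent. Their reduction for separators adds so many examples at a third point that the approximation guarantee excludes the unwanted classifiers. We use the same construction but let strategyproofness exclude them, which takes only $k+1$ additional examples per agent.

**THEOREM 4.1.** *Let $n\ge2$ be even, let $k\ge5$ be odd, and put $m=n(2k+1)$. Consider $\mathrm{LINEAR}_d$ with $d\ge1$, or $\mathrm{CONJ}_d$ with $d\ge2$. If a deterministic mechanism is SP and an $\alpha$-approximation on the datasets with $n$ agents and $2k+1$ examples per agent, then $\alpha\ge m/9-1$.*

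**PROOF.** We first find points $a,b,o$ such that the classifiers that are positive on $o$ restrict on $\{a,b\}$ to exactly $c_a,c_b,c_{ab}$.

For $\mathrm{LINEAR}_d$, take $a,o,b$ at positions $-1,0,1$ on the first axis. A separator that is negative on $a$ and $b$ is negative on $o$. The halfspaces $x_1\le0$, $x_1\ge0$ and $x_1\ge-1$ give the three required restrictions.

For $\mathrm{CONJ}_d$, the property holds with the two labels exchanged. Take $a=(1,0)$, $b=(0,1)$ and $o=(1,1)$, with any further coordinates equal to $1$. A conjunction that accepts $a$ and $b$ involves neither $x_1$ nor $x_2$, so it accepts $o$. The conjunctions $\neg x_2$, $\neg x_1$ and $\neg x_1\wedge\neg x_2$ reject $o$ and give the other three patterns on $\{a,b\}$. In this case, exchange the names of the labels for the rest of the proof.

Let $\mathcal M$ be the mechanism. Given a TP dataset $S$ with $n$ agents and $k$ examples each, form $\widehat S$ by giving every agent $k+1$ further positive examples on $o$. We claim that $\mathcal M(\widehat S)$ is always positive on $o$.

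The claim holds when all labels are positive, because some classifier then makes no errors. Suppose that it holds for $S$, and that $S'$ differs from $S$ only in the labels of agent $i$. At $\widehat{S'}$, this agent can secure at most $k$ errors by submitting its labels from $\widehat S$. A classifier that is negative on $o$ would cost it at least $k+1$, so by strategyproofness the claim holds for $S'$. Every labeling is reached from the all-positive one by such steps, which proves the claim.

Restricting $\mathcal M(\widehat S)$ to $\{a,b\}$ therefore defines a mechanism for TP. Each agent suffers as many errors under it on $S$ as under $\mathcal M$ on $\widehat S$, so it is SP. It is also an $\alpha$-approximation, since every classifier of TP extends to one with no errors on $o$. Theorem 3.1 gives $\alpha\ge nk/4-1\ge m/9-1$. □

## 5. DISCUSSION

The lower bound for TP needs less than a dictator. It is enough that one agent prevails in one suitable duel, and Lemma 3.3 produces such an agent. The approximation guarantee is used on only four datasets: the three that agree perfectly with a classifier, and $T$.

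Sequential dictatorship is an SP $m$-approximation for every concept class [7, Section 4], so Theorems 3.1 and 4.1 are tight up to constant factors. Our argument relies on determinism, through Lemma 3.2. It would be interesting to find an equally short proof of the randomized lower bound of [7].

## 6. REFERENCES

[1] K. J. Arrow. *Social Choice and Individual Values*. Wiley, second edition, 1963.

[2] E. Balkanski and C. Zhu. Strategyproof learning with advice. arXiv:2411.07354, 2024.

[3] A. G. Bonifacio. Dictatorial profiles: a proof of Arrow's theorem. arXiv:2610.11851, 2026.

[4] G. Farace. Rows and columns: Gibbard's theorems on restricted domains. arXiv:2612.31716, 2026.

[5] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 41:587–601, 1973.

[6] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *Proc. of 10th AAMAS*, pages 319–326, 2011.

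[7] R. Meir, A. D. Procaccia, and J. S. Rosenschein. On the limits of dictatorial classification. In *Proc. of 9th AAMAS*, pages 609–616, 2010.

[8] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[9] E. Muller and M. A. Satterthwaite. The equivalence of strong positive association and strategy-proofness. *Journal of Economic Theory*, 14:412–418, 1977.

[10] U. Ninjbat. A missing proof of the Gibbard-Satterthwaite theorem. *Hitotsubashi Journal of Economics*, 59(1), 2018. arXiv:1801.05792.

[11] P. J. Reny. Arrow's theorem and the Gibbard-Satterthwaite theorem: a unified approach. *Economics Letters*, 70:99–105, 2001.

[12] M. A. Satterthwaite. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. *Journal of Economic Theory*, 10:187–217, 1975.

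[13] A. K. Sen. Social choice theory. In K. J. Arrow and M. D. Intriligator, editors, *Handbook of Mathematical Economics*, volume 3, chapter 22. North-Holland, 1986.
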